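\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{The worst-case size of a Markov basis\\ for the beta model of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many moves are needed in the worst case to connect all fibers of the beta model on an underlying graph with $n$ vertices, when the number of trials on every edge is finite and at least two. The answer is $\alpha^n$, where $\alpha=((9+3\sqrt5)/2)^{1/3}=1.9877\ldots$. With one trial per edge, that is, for sampling simple graphs, the worst case is $\Omega(1.934^n)$ and at most $n^2\,1.987^n$.
\end{abstract}

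\section{Introduction}
\label{sec:introduction}

The beta model is the exponential family of random graphs whose sufficient statistic is the degree sequence \cite{CDS}. Its general form has an underlying graph $G$, which lists the pairs of vertices that may be joined, and a binomial count on each edge of $G$. A conditional test of the model in the manner of Diaconis and Sturmfels \cite{DS} requires a set of moves connecting any two outcomes with the same degrees.

Ogawa, Hara and Takemura \cite{OHT} use the Graver basis for this purpose. They describe its elements as closed walks whose repeated vertices are nested, and they give an algorithm that proposes every element with positive probability. This works for all underlying graphs and all numbers of trials, but the basis can have factorial size. For the complete graph $K_n$ it contains at least $(n-2)!/2$ even cycles. We ask how far the number of moves can be reduced if every underlying graph is still to be covered.

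For bipartite graphs the answer follows from earlier work. The induced cycles form the unique minimal Markov basis when the counts are unbounded (Aoki and Takemura \cite{AT}), and they also connect the zero-one fibers (Hara and Takemura \cite[Theorem 3.1]{HT}). Rapallo and Yoshida \cite{RY} treat complete two-way tables with arbitrary positive bounds. Morrison and Scott \cite{MS} proved that the maximum number of induced cycles, and of even induced cycles, in a graph with $n$ vertices is $\Theta(3^{n/3})$, where $3^{1/3}=1.442\ldots$.

For general graphs there are structural results. Reyes, Tatakis and Thoma \cite{RTT} characterize the minimal generators of the toric ideal, which corresponds to unbounded counts. Tatakis and Thoma \cite{TT} show that the Graver basis can be exponentially larger than a minimal generating set. For simple graphs with forbidden edges, Erd\H{o}s, Kiss, Mikl\'os and Soukup \cite{EKMS} show that a closed walk can be omitted if an allowed edge cuts it into two shorter even closed walks. We know of no earlier determination of the worst-case size outside the bipartite case.

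We show that, when the number of trials on every edge is finite and at least two, the worst-case size is $\Theta(\alpha^n)$ with
\[
\alpha=(3\varphi^2)^{1/3}=1.9877\ldots,\qquad \varphi=\frac{1+\sqrt5}{2}.
\]
For simple graphs we do not find the exact base, but we place it between $1.934$ and $1.987$. So in the worst case simple graphs need exponentially fewer moves than graphs in which each edge may be doubled. The lower bound limits every sampler whose distribution of proposed moves depends only on the underlying graph, including the sampler of \cite{OHT}. We also obtain the bound $4\alpha^n$ for the number of minimal generators of the toric ideal of any graph with $n$ vertices.

Several ingredients come from earlier work. The splitting of a walk along an edge is adapted from \cite[Lemma 2.2]{EKMS}; see also \cite[Proposition 2.3]{HT}. Our examples are built on the braids of \cite{MS}, and our counting refines the path trees of that paper by weighting vertices according to their state, as in the measure and conquer method \cite{FGK}. The additional difficulty is that a walk may return to a vertex, and then many walks give the same move. The nesting property of \cite{OHT} lets us account for this precisely.

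Section \ref{sec:model} fixes the setting and states the theorems. Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:lower} constructs the examples. Section \ref{sec:remarks} lists what remains open. Two lemmas consisting of elementary inequalities are proved in the Appendix.

\section{The beta model and its Markov bases}
\label{sec:model}

Let $G=(V,E)$ be a graph without loops or multiple edges, and let $\bm A$ be its vertex-edge incidence matrix. In the beta model the count $x_e$ on an edge $e=uv$ is binomial with $b_e$ trials, and its log-odds is the sum of a parameter of $u$ and a parameter of $v$. The counts are independent. Given the degree sequence $\bm d$, the outcome lies in the \emph{fiber}
\[
\mathcal F_{\bm d,\bm b}=\{\bm x\in\mathbb Z^E \mid \bm A\bm x=\bm d,\ 0\le x_e\le b_e\text{ for all }e\in E\}.
\]
We take $b_e\in\{1,2,\ldots\}\cup\{\infty\}$, so that unbounded counts are included.

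A \emph{move} is a vector $\bm z\in\mathbb Z^E$ with $\bm A\bm z=\bm 0$. A set $\mathcal B$ of moves is a \emph{Markov basis for} $(G,\bm b)$ if, for every $\bm d$, any two points of $\mathcal F_{\bm d,\bm b}$ are joined within that fiber by steps $\pm\bm z$ with $\bm z\in\mathcal B$. Let $\mu(G,\bm b)$ be the least size of such a set. Let $M_k(n)$ be the maximum of $\mu(G,\bm b)$ over graphs with $n$ vertices, when $b_e=k$ for all $e$. By \cite{DS}, $M_\infty(n)$ is the largest size of a minimal generating set of the toric ideal of a graph with $n$ vertices.

In the following statements $n\ge9$.

\begin{theorem}\label{thm:main}
{\rm(i)} If $G$ has $n$ vertices and $2\le b_e\le\infty$ for all $e$, then $\mu(G,\bm b)\le4\alpha^n$.

{\rm(ii)} There is a graph $G$ with $n$ vertices such that $\mu(G,\bm b)\ge\alpha^n/340$ whenever $2\le b_e<\infty$ for all $e$.

In particular, $M_k(n)=\Theta(\alpha^n)$ uniformly in $2\le k<\infty$.
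\end{theorem}

\begin{theorem}\label{thm:simple}
Let $\sigma=(3+3\sqrt2)^{1/3}=1.9347\ldots$. Then
\[
\sigma^n/600\le M_1(n)\le n^2\,1.987^n .
\]
\end{theorem}

\begin{theorem}\label{thm:toric}
$6^{n/3}/120\le M_\infty(n)\le4\alpha^n$, where $6^{1/3}=1.817\ldots$.
\end{theorem}

The upper bounds are attained by subsets of the Graver basis. The lower bounds hold for arbitrary sets of moves.

\section{Upper bounds for an undirected graph}
\label{sec:upper}

We first select a subset of the Graver basis that connects all fibers, and bound its size by a weighted count of walks. We then estimate that count in the two cases. The upper bound of Theorem \ref{thm:toric} is a special case of Theorem \ref{thm:main}(i).

\subsection{Preliminaries}
\label{subsec:preliminaries}

We write $u\sim v$ for adjacency and $[e]$ for the unit vector of an edge $e$. Walks are written as sequences of vertices, and the indices are called \emph{positions}. Congruences are modulo $2$.

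A sum of moves is \emph{conformal} if no cancellation occurs in any coordinate. A nonzero move is \emph{primitive} if it is not a conformal sum of two nonzero moves. The primitive moves form the Graver basis. Every primitive move $\bm z$ has a \emph{tour}, by which we mean a closed walk $(v_0,\ldots,v_{L-1},v_L=v_0)$ of even length $L=\|\bm z\|_1\ge4$ such that
\[
\pm\bm z=\sum_{i=0}^{L-1}(-1)^i[v_iv_{i+1}]
\]
(see \cite{OH,OHT}). There is no cancellation in this sum. Any rotation of a tour is a tour.

We call a primitive move $\bm z$ \emph{reduced} if it satisfies the following condition.

\begin{condition}\label{cond:reduced}
{\rm(i)} $|z_e|\le b_e$ for all $e$.
{\rm(ii)} Let $0\le p<q<L$ be positions of any tour of $\bm z$, with $q-p$ odd and $3\le q-p\le L-3$. If $e=v_pv_q$ is an edge of $G$, then $|z_e|=b_e$.
\end{condition}

For $\bm b=\bm 1$ the next proposition is essentially \cite[Theorem 2.3]{EKMS}. The same argument works for all bounds.

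\begin{proposition}\label{prop:reduced}
The reduced moves, one from each pair $\pm\bm z$, form a Markov basis for $(G,\bm b)$.
\end{proposition}

\begin{proof}
Let $\bm x$ and $\bm x+\bm z$ be distinct points of a fiber, and suppose that $\bm z$ is not reduced. By induction on $\|\bm z\|_1$, it suffices to write $\bm z=\bm z'+\bm z''$ with moves of smaller norm, such that $\bm x+\bm z'$ or $\bm x+\bm z''$ is in the fiber. If $\bm z$ is not primitive, a conformal sum does this.

Otherwise there are a tour and positions $p,q$ as in Condition \ref{cond:reduced}(ii) with $|z_e|<b_e$. Interchanging the two points if necessary, we may assume that the tour represents $+\bm z$. Put
\[
\bm z'=\sum_{i=p}^{q-1}(-1)^i[v_iv_{i+1}]+(-1)^q[e],\qquad \bm z''=\bm z-\bm z'.
\]
Both are moves of norm at most $L-2$. Their entries on edges other than $e$ lie between $0$ and the corresponding entry of $\bm z$. Suppose $z_e\ge0$; the other case is symmetric. Either $z'_e$ and $z''_e$ both lie in $[0,z_e]$, or $\{z'_e,z''_e\}=\{-1,z_e+1\}$. In the latter case $z_e<b_e$ implies that $x_e-1\ge0$ or $x_e+z_e+1\le b_e$. So one of the two intermediate points is in the fiber.
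\end{proof}

Let $P=(v_0,\ldots,v_i)$ be a walk. A \emph{return} of $P$ is a pair of positions $p<q$ with $v_p=v_q$. The positions strictly between $p$ and $q$ are \emph{inside} the return, and those not in $[p,q]$ are \emph{outside} it. A \emph{shortcut} is a pair $p<q$ with $v_p\sim v_q$ such that $q-p$ is odd and at least $3$. Its edge is $v_pv_q$.

\begin{condition}\label{cond:nested}
For every return $(p,q)$, the difference $q-p$ is odd, and no vertex at an inside position is equal or adjacent to a vertex at an outside position.
\end{condition}

Without the words ``or adjacent'', this is the condition of \cite[Theorem 1]{OHT}. It implies that a vertex occupies at most one even and one odd position, and that the intervals of two returns are nested or disjoint.

A walk satisfying Condition \ref{cond:nested} is called
\begin{itemize}
\item \emph{$2$-admissible} if it has no shortcut;
\item \emph{$1$-admissible} if it traverses no edge twice and traverses the edge of each of its shortcuts.
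\end{itemize}
The \emph{weight} of $P$ is $\omega(P)=2^{-k}$, where $k$ is the number of returns $(p,q)$ with $v_{p+1}\ne v_{q-1}$. A family of walks is \emph{prefix-free} if no member is an initial segment of another.

\begin{lemma}\label{lem:family}
Assume that $b_e\ge2$ for all $e$, or that $\bm b=\bm 1$. Fix vertices $x,y$ and consider the tours of reduced moves with $v_0=x$ and $v_{L-1}=y$. If $\bm b=\bm 1$, consider only tours that visit $y$ once. Let $\mathcal P(x,y)$ be the family of their initial segments $(v_0,\ldots,v_{L-2})$.
\begin{enumerate}
\item[\rm(i)] The members of $\mathcal P(x,y)$ are $2$-admissible in the first case and $1$-admissible in the second.
\item[\rm(ii)] $\mathcal P(x,y)$ is prefix-free.
\item[\rm(iii)] The number of pairs $\pm\bm z$ having such a tour is at most $\sum_{P\in\mathcal P(x,y)}\omega(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(p,q)$ be a return of $(v_0,\ldots,v_{L-1})$. If $q-p$ were even, it would split $\bm z$ conformally. So $q-p$ is odd, and reversing the segment from $p$ to $q$ gives another tour. The reversal changes the parity of every inside position.

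If an inside vertex were equal to an outside vertex, one of the two tours would therefore have a return of even length, which is impossible. If they were adjacent, the edge $e$ joining them would have $z_e=0$. In one of the two tours their positions would differ by an odd number between $3$ and $L-3$, contrary to Condition \ref{cond:reduced}. This proves Condition \ref{cond:nested}.

Now let $p,q,e$ be as in Condition \ref{cond:reduced}(ii). At most two pairs of positions of opposite parity carry the ends of $e$, and $(p,q)$ is one of them. Hence $|z_e|\le1$, and $z_e=0$ if an end of $e$ is visited only once. If $b_e\ge2$ for all $e$, it follows that there is no such pair $p,q$. If $\bm b=\bm 1$, then $e$ is traversed and does not contain $y$, so it is traversed by $(v_0,\ldots,v_{L-2})$. In that case no edge is traversed twice, by Condition \ref{cond:reduced}(i). This proves (i). It also shows that $L-2$ is the first even position $p\ge2$ with $v_p\sim y$, which proves (ii).

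For (iii), take $P\in\mathcal P(x,y)$ of weight $2^{-k}$. Reversing a return of $P$ gives a member of $\mathcal P(x,y)$ with the same move. It preserves the unordered pair $\{v_{p+1},v_{q-1}\}$ belonging to each repeated vertex, and hence the weight. It interchanges the order of the pair of the reversed return, and does not affect the pairs of returns not contained in it. Working from the outermost returns inwards, we obtain $2^k$ distinct walks of weight $2^{-k}$. Finally, a walk and $y$ determine $\pm\bm z$.
\end{proof}

\begin{remark}
If $b_e\ge2$ for all $e$, a tour of a reduced move lifts to an induced cycle of the bipartite double cover of $G$. The theorem of \cite{MS} then gives the bound $O(3^{2n/3})$, whose base is $2.080\ldots$. To reach $\alpha$ we have to use both the weights and the nesting.
\end{remark}

We next classify the vertices not on a walk $P=(v_0,\ldots,v_i)$. For such a vertex $u$ put
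\[
J(u)=\{l<i\mid v_l\sim u\}.
\]
Note that the last position is not included. The vertex $u$ is \emph{fresh} if $J(u)=\emptyset$. It is \emph{exposed} if $J(u)$ is nonempty, its elements have the same parity, and none of them is inside a return. We then call that parity the parity of $u$. Let $f(P)$ and $h(P)$ be the numbers of fresh and exposed vertices. Put $\epsilon(P)=1$ if $v_i$ occurs earlier on $P$, and $\epsilon(P)=0$ otherwise.

Let $s=s(P)$ be the number of fresh neighbors of $v_i$. Let $t=t(P)$ be the number of exposed neighbors of $v_i$ whose parity differs from that of $i$. If $\epsilon(P)=1$, then $s=0$.

\begin{lemma}\label{lem:step}
For every extension $Q=(P,u)$ by one step,
\[
f(Q)=f(P)-s,\qquad h(Q)\le h(P)+s-t .
\]
If $u$ is fresh for $P$, then $h(Q)\le h(P)+s-t-1$. If $Q$ is $1$- or $2$-admissible and $u$ is not on $P$, then $u$ is one of the vertices counted by $s$ or $t$.
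\end{lemma}

\begin{proof}
Exactly the $s$ fresh neighbors cease to be fresh. Only they can become exposed, and $u$ does not. The vertices counted by $t$ cease to be exposed. This gives the numerical assertions.

For the last one, suppose that $l\in J(u)$ and $l\equiv i$. Then $(l,i+1)$ is a shortcut. Its edge is not traversed, since $v_l\ne v_i$ and $u$ occurs once. This contradicts admissibility. By Condition \ref{cond:nested}, no element of $J(u)$ is inside a return.
\end{proof}

Below we arrange walks in finite rooted trees in which each walk is an initial segment of its children. Suppose that the value of a nonnegative function at each walk is at least its sum over the children. Then its value at a walk is at least its sum over any prefix-free family of descendants. We use this without further comment.

\subsection{At least two trials on every edge}
\label{subsec:two}

Put
\[
\beta=1+\frac1{\sqrt5},\qquad \delta=\frac54,\qquad \rho=\sqrt5-1 .
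\]
The proof of the following lemma is in the Appendix.

\begin{lemma}\label{lem:num2}
For integers $s,t\ge0$ and $j\in\{0,1\}$,
\begin{enumerate}
\item[\rm(a)] $s\delta\beta^{s-1}+(t+j\rho/2)\beta^s\le\alpha^s\beta^t\delta^j$;
\item[\rm(b)] $t+j\rho\le\rho\beta^t\delta^j$;
\item[\rm(c)] $s(s-1)\delta\beta^{s-1}\le3.94\,\alpha^s$.
\end{enumerate}
\end{lemma}

We keep track of the positions to which a walk might still return. A position $p<i$ of $P=(v_0,\ldots,v_i)$ is \emph{open} if
\begin{itemize}
\item $v_{p+1}$ is fresh for $(v_0,\ldots,v_p)$, and
\item there is no $l$ with $p<l<i$, $l\equiv p$ and $v_l\sim v_p$.
\end{itemize}
Let $o(P)$ be the number of open positions, and define
\[
\Phi(P)=\omega(P)\,\alpha^{f(P)}\beta^{h(P)}\delta^{o(P)}\rho^{\epsilon(P)} .
\]
Initial segments of $2$-admissible walks are $2$-admissible. In this subsection the children of a $2$-admissible walk are its $2$-admissible extensions by one step.

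\begin{proposition}\label{prop:two}
The sum of $\Phi$ over the children of a $2$-admissible walk $P$ is at most $\Phi(P)$.
\end{proposition}

\begin{proof}
Suppose that a child has the form $(P,v_p)$. Then $p\equiv i$, and $i$ is inside the return $(p,i+1)$. By Condition \ref{cond:nested}, $p$ is the first position whose vertex is adjacent to $v_i$. So the number $j$ of children of this form is $0$ or $1$.

If $j=1$, then $p$ is open in $P$. Indeed, $v_{p+1}$ is fresh for $(v_0,\ldots,v_p)$ by Condition \ref{cond:nested}, and an index $l$ violating the second requirement would give a shortcut $(l,i+1)$. On the other hand, $p$ is open in no child of $P$, because $l=i$ violates that requirement. The only position that can become open is $i$, and it does so only if the next vertex is fresh. Thus every child $Q$ has $o(Q)\le o(P)-j$, except that $o(Q)\le o(P)-j+1$ after a step to a fresh vertex.

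Suppose $\epsilon(P)=0$. If $j=1$, then $v_i\ne v_{p+1}$, since $i\ne p+1$ by parity and $v_i$ occurs once. So the return halves the weight. By Lemma \ref{lem:step}, the sum over the children is at most
\[
\Phi(P)\,\alpha^{-s}\beta^{-t}\delta^{-j}\Bigl(s\delta\beta^{s-1}+t\beta^s+j\,\frac\rho2\,\beta^s\Bigr).
\]
If $\epsilon(P)=1$, then $s=0$ and the sum is at most $\Phi(P)\rho^{-1}\beta^{-t}\delta^{-j}(t+j\rho)$. Parts (a) and (b) of Lemma \ref{lem:num2} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $x$ be a vertex of degree $s$, and let $y$ be a neighbor of $x$. Each member of $\mathcal P(x,y)$ begins with $(x,u)$ for some neighbor $u\ne y$, since the positions $1$ and $L-1$ have the same parity. We have $\omega\le\Phi$ and $\Phi(x,u)=\alpha^{n-1-s}\beta^{s-1}\delta$. By Lemma \ref{lem:family}, Proposition \ref{prop:two} and Lemma \ref{lem:num2}(c), the number of pairs of reduced moves passing through $x$ is at most
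\[
s(s-1)\,\alpha^{n-1-s}\beta^{s-1}\delta\le3.94\,\alpha^{n-1}.
\]
The other reduced moves are reduced moves of $G-x$. Deleting the vertices one at a time and using Proposition \ref{prop:reduced}, we obtain
\[
\mu(G,\bm b)\le3.94\,\alpha^n/(\alpha-1)<4\alpha^n. \qedhere
\]
\end{proof}

\subsection{Simple graphs}
\label{subsec:simple}

An initial segment of a $1$-admissible walk need not be $1$-admissible, because the edge of a shortcut may be traversed only later. We therefore let walks grow by larger pieces.

An \emph{excursion at} $v$ is a closed $1$-admissible walk of positive length starting at $v$. Its length is odd. If $W$ ends at $v$ and $\Lambda$ is an excursion at $v$, then $W\Lambda$ denotes their concatenation. In contrast, $(W,\Lambda)$ denotes the walk that takes one step from the end of $W$ to the start of $\Lambda$ and then follows $\Lambda$.

We shall use three immediate properties of $1$-admissible walks.
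\begin{enumerate}
\item[(P1)] Every return contributes a factor $1/2$ to the weight.
\item[(P2)] If $u$ occurs twice, then every edge of $G$ from $u$ to a vertex of the walk is traversed. This holds because $u$ occupies positions of both parities.
\item[(P3)] A segment is $1$-admissible if every edge traversed outside the segment has an end that is not on the segment. In particular, the segment spanned by a return is an excursion.
\end{enumerate}

\begin{lemma}\label{lem:parent}
To every $1$-admissible walk $Q$ of positive length one can assign a $1$-admissible walk $P=(v_0,\ldots,v_i)$, its \emph{parent}, so that $Q$ has one of the following forms.
\begin{enumerate}
\item[\rm(1)] $Q=(P,u)$, where $u$ is not on $P$.
\item[\rm(2)] $Q=(P,v_p)$, where $p$ is the first position with $v_p\sim v_i$.
\item[\rm(3)] $Q=(P,\Lambda,v_p)$, where $\Lambda$ is an excursion at an exposed neighbor $u$ of $v_i$, with $J(u)=\{p\}$ and $p\equiv i$.
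\item[\rm(4)] $Q=(P\Lambda',\Lambda,v_p)$, where $\Lambda'$ is an excursion at $v_i$ and $\Lambda$ is an excursion at an exposed neighbor $u$ of $v_i$, with $J(u)=\{p\}$ and $p\not\equiv i$.
\end{enumerate}
Here exposure and $J$ refer to $P$. In forms {\rm(2)--(4)} we have $p<i$ and $\epsilon(P)=0$. No walk has both a child of form {\rm(2)} and a child of form {\rm(4)}.
\end{lemma}

\begin{proof}
Let $Q=(v_0,\ldots,v_m)$. If $v_m$ occurs once, delete it. This gives form (1), by (P3). Otherwise $v_m=v_p$ for some $p\equiv m-1$.

If $v_{m-1}$ occurs once, delete $v_m$. The ends of the deleted edge occur once each on $P$, at positions of equal parity. So this edge is not the edge of a shortcut of $P$, and $P$ is $1$-admissible. Condition \ref{cond:nested} gives form (2).

Now let $u=v_{m-1}=v_k$ with $k<m-1$. Nesting gives $p<k$. Also $v_p\ne v_{k-1}$, since the edge $uv_p$ is traversed only once. Let $i$ be the first position of the vertex $v_{k-1}$, and let $P=(v_0,\ldots,v_i)$. Then $p<i$, again by nesting, and $P$ is $1$-admissible by (P3). By (P2), the only neighbors of $u$ on $P$ are $v_p$ and $v_i$, and each occurs once on $P$. Hence $J(u)=\{p\}$. The position $p$ is inside no return of $P$, because $v_p=v_m$. So $u$ is exposed. Since excursions have odd length, we obtain form (3) if $i=k-1$ and form (4) otherwise.

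In form (4) the vertex $v_i$ is repeated, so by (P2) its only neighbor on $P$ is $v_{i-1}$. In form (2) it has the further neighbor $v_p\ne v_{i-1}$. This proves the last assertion.
\end{proof}

In this subsection children and descendants refer to Lemma \ref{lem:parent}. Put
\[
\alpha_1=1.987,\quad \beta_1=1.558,\quad \rho_1=0.85,\quad F=0.555,\quad K=1.44 .
\]
Note that $1+F\le\beta_1$, $FK\le0.8$ and $1+F^2\le K$. Define
\[
\Psi(P)=\omega(P)\,\alpha_1^{f(P)}\beta_1^{h(P)}\rho_1^{\epsilon(P)}
\]
and
\[
S(s,t)=s\beta_1^{s-1}+t\beta_1^s+\frac{\rho_1}2\max\Bigl\{1,\ 0.8\,t\binom s2\Bigr\}.
\]
The next lemma is also proved in the Appendix.

\begin{lemma}\label{lem:num1}
For integers $s,t\ge0$,
\begin{enumerate}
\item[\rm(a)] $S(s,t)\le\alpha_1^s\beta_1^t$;
\item[\rm(b)] $t\le\rho_1\beta_1^t$;
\item[\rm(c)] $S(s,t)/\rho_1+F\le K\alpha_1^s\beta_1^t$;
\item[\rm(d)] $K\binom s2\le F\alpha_1^s$.
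\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:one}
The following hold in every graph $G$ with $n$ vertices.
\begin{enumerate}
\item[\rm(i)] The sum of $\Psi$ over the children of a $1$-admissible walk $P$ is at most $\Psi(P)$. If $\epsilon(P)=0$, it is at most $S(s,t)\alpha_1^{-s}\beta_1^{-t}\Psi(P)$, where $s=s(P)$ and $t=t(P)$.
\item[\rm(ii)] If $c$ is a vertex of degree $D$, then the sum of $\omega(\Lambda)\alpha_1^{f(\Lambda)}$ over all excursions $\Lambda$ at $c$ is at most $K\binom D2\alpha_1^{n-1-D}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We prove both statements by induction on $n$. They are trivial for $n=1$.

Let $W$ be any walk of positive length, ending at $v$. Apply (ii) to the smaller graph induced by $v$ and the fresh vertices of $W$. With Lemma \ref{lem:num1}(d) this gives
\begin{equation}\label{eq:attach}
\sum_\Lambda\omega(\Lambda)\,\alpha_1^{f(W\Lambda)}\le K\binom{s(W)}2\alpha_1^{f(W)-s(W)}\le F\alpha_1^{f(W)} .
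\end{equation}
The sum is over the excursions at $v$ whose other vertices are fresh for $W$. By Condition \ref{cond:nested}, these include all excursions $\Lambda$ for which $W\Lambda$ is an initial segment of a $1$-admissible walk.

\smallskip
\emph{Proof of} (i). If $\epsilon(P)=1$, then $s=0$ and all children have form (1). By Lemma \ref{lem:step} their sum is at most $t\rho_1^{-1}\beta_1^{-t}\Psi(P)$, and Lemma \ref{lem:num1}(b) applies.

Suppose $\epsilon(P)=0$, and put $U=\alpha_1^{-s}\beta_1^{-t}\Psi(P)$. By Lemma \ref{lem:step}, the children of form (1) contribute at most $(s\beta_1^{s-1}+t\beta_1^s)U$.

Let $r$ be the number of exposed neighbors of $v_i$ that have the parity of $i$. In a child $Q=(v_0,\ldots,v_m)$ of form (2), (3) or (4), all of the positions $i,\ldots,m-1$ are inside the return $(p,m)$. So an exposed vertex of $Q$ is an exposed vertex of $P$ that is not adjacent to $v_i$. Hence
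\[
h(Q)\le h(P)-t-r .
\]
The return $(p,m)$ halves the weight, and $\epsilon(Q)=1$. In units of $\frac12\rho_1\beta_1^{-r}U$, the three forms therefore contribute as follows.
\begin{itemize}
\item There is at most one child of form (2). It has $f(Q)=f(P)-s$ and contributes at most $1$.
\item In form (3) there are at most $r$ choices of $u$, each of which determines $p$. We have $f(P,u)=f(P)-s$, and the last step of $Q$ does not change $f$. By \eqref{eq:attach} the contribution is at most $rF$.
\item In form (4) there are at most $t$ choices of $u$. The steps to $u$ and to $v_p$ do not change $f$. We sum over $\Lambda$ using the second bound in \eqref{eq:attach}, and then over $\Lambda'$ using the first. The contribution is at most $tFK\binom s2$.
\end{itemize}
Put $X=\max\{1,0.8\,t\binom s2\}$. Since forms (2) and (4) exclude each other, the total of these contributions is at most
\[
X+rF\le X(1+F)^r\le X\beta_1^r .
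\]
Thus the sum over all children is at most $S(s,t)U$, which is at most $\Psi(P)$ by Lemma \ref{lem:num1}(a).

\smallskip
\emph{Proof of} (ii). Write $\Lambda=(c,x,\ldots,y,c)$. Then $x\ne y$, and by (P2) no other vertex of $\Lambda$ is adjacent to $c$. Fix one of the $D(D-1)$ ordered pairs $(x,y)$. Let $G'$ be obtained from $G$ by deleting $c$ and all its neighbors except $x$. It has $n-D$ vertices, so (i) holds in $G'$. For the walks $Q$ and $R$ below, all quantities are computed in $G'$. The fresh vertices of $Q$ in $G'$ are exactly those of $(c,Q)$ in $G$.

Let $Q$ be the segment of $\Lambda$ that starts at position $1$ and stops as soon as it reaches a neighbor of $y$. Call its last vertex $v$. Then $Q$ lies in $G'$ and $\epsilon(Q)=0$. The last position of $Q$ is inside no return of $\Lambda$ other than that of $c$, since the last occurrence of $y$ would be outside such a return. So $Q$ is $1$-admissible by (P3). The possible walks $Q$ form a prefix-free family, and (i) gives
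\[
\sum_Q\Psi(Q)\le\alpha_1^{n-1-D}.
\]
It now suffices to show that the excursions with a given $Q$ contribute at most $\frac12K\Psi(Q)$. There are two kinds.

If $y$ occurs once, then $\Lambda=(c,R,y,c)$, where $R$ is a $1$-admissible walk of even length in $G'$. This excursion contributes at most $\frac12\omega(R)\alpha_1^{f(R)}$. The walk $R$ ends at its first even position adjacent to $y$, since an earlier one would give a shortcut of $\Lambda$ whose edge is not traversed. Hence the possible walks $R$ are prefix-free, and $R=Q$ if $Q$ has even length. If $Q$ has odd length, then $R$ is a proper descendant of $Q$. Indeed, passing to a parent skips only positions inside a return, so the chain of ancestors of $R$ cannot skip the end of $Q$.

If $y$ occurs twice, then by (P2) the vertex preceding its first occurrence is $v$. Comparing parities, we see that
\[
\Lambda=\begin{cases}(c,Q,\Lambda_y,c)&\text{if $Q$ has odd length},\\ (c,Q\Lambda_v,\Lambda_y,c)&\text{if $Q$ has even length},\end{cases}
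\]
where $\Lambda_v$ and $\Lambda_y$ are excursions at $v$ and $y$.

For $Q$ of even length, two applications of \eqref{eq:attach} bound the total of the two kinds by
\[
\tfrac12(1+F^2)\,\omega(Q)\alpha_1^{f(Q)}\le\tfrac12K\Psi(Q).
\]
For $Q$ of odd length, put $s=s(Q)$ and $t=t(Q)$. For the first kind we use $\omega(R)\alpha_1^{f(R)}\le\Psi(R)/\rho_1$ and (i). For the second kind we use \eqref{eq:attach} and $h(Q)\ge t$. The total is at most
\[
\frac12\Bigl(\frac{S(s,t)}{\rho_1}+F\Bigr)\alpha_1^{-s}\beta_1^{-t}\,\Psi(Q),
\]
which is at most $\frac12K\Psi(Q)$ by Lemma \ref{lem:num1}(c).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:simple}]
Every tour of a reduced move visits some vertex only once. If there is a repeated vertex, take a vertex inside an innermost return. After a rotation we may assume that this vertex is $v_{L-1}$. By Proposition \ref{prop:reduced}, Lemma \ref{lem:family} and Proposition \ref{prop:one}(i),
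\[
\mu(G,\bm 1)\le\sum_{x,y}\ \sum_{P\in\mathcal P(x,y)}\frac{\Psi(P)}{\rho_1}\le\frac{n^2\alpha_1^{n-1}}{\rho_1}\le n^2\alpha_1^n. \qedhere
\]
\end{proof}

\section{Graphs that require many moves}
\label{sec:lower}

One family of graphs gives all three lower bounds. For $k\ge1$ take disjoint \emph{layers} $V_0,\ldots,V_{k+1}$, where $V_0$ and $V_{k+1}$ have one vertex each and the others have three. For $0\le i\le k$ join every vertex of $V_i$ to every vertex of $V_{i+1}$, and call these edges the $i$th \emph{link}. This is a braid in the sense of \cite{MS}. Attach a triangle with two new vertices at each of its ends. The resulting graph $G_k$ has $3k+6$ vertices. The edge of a triangle that joins the two new vertices is its \emph{base}. Let $e_0$ be the base of the triangle at $V_0$.

Choose $u_i,u'_i\in V_i$ for $0\le i\le k+1$. Call layer $i$ \emph{single} if $u_i=u'_i$, and \emph{double} otherwise. Define a vector $\bm z$ on the links by
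\[
\sum_{i=0}^k(-1)^i\bigl([u_iu_{i+1}]+[u'_iu'_{i+1}]\bigr).
\]
On the first triangle give it the value $1$ on the base and $-1$ on the other edges. On the last triangle give it the value $(-1)^k$ on the base and $-(-1)^k$ on the other edges. Then $\bm z$ is a move. Let $\mathcal Z_k$ be the set of these moves, and let $\mathcal Z_k^1$ be the subset with entries in $\{0,\pm1\}$. No two of them are opposite, since $z_{e_0}=1$.

\begin{lemma}\label{lem:count}
$|\mathcal Z_k|\ge(\varphi/\sqrt5)\,\alpha^{3k}$ and $|\mathcal Z_k^1|\ge\sigma^{3k}/3$.
\end{lemma}

\begin{proof}
Giving a member of $\mathcal Z_k$ is equivalent to giving the sets $\{u_i,u'_i\}$ and, for any two consecutive double layers, one of the two matchings between their sets. There are three ways to choose the next layer as single. There are three ways to choose it as double after a single layer, and six after a double layer. The move belongs to $\mathcal Z_k^1$ exactly when no two consecutive layers are single. Since the end layers are single,
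\begin{align*}
|\mathcal Z_k|&=\begin{pmatrix}1&0\end{pmatrix}\begin{pmatrix}3&3\\3&6\end{pmatrix}^{k}\begin{pmatrix}1\\1\end{pmatrix}=3^k\,\frac{\varphi^{2k+1}+\varphi^{-2k-1}}{\sqrt5},\\
|\mathcal Z_k^1|&=\begin{pmatrix}1&0\end{pmatrix}\begin{pmatrix}0&3\\3&6\end{pmatrix}^{k}\begin{pmatrix}0\\1\end{pmatrix}=3^k\,\frac{(1+\sqrt2)^k-(1-\sqrt2)^k}{2\sqrt2}.
\end{align*}
Both inequalities follow.
\end{proof}

Moves that differ only in a matching differ by a $4$-cycle. The next proposition shows that finite bounds can block all these $4$-cycles at once.

\begin{proposition}\label{prop:twopoint}
Let $\bm b$ be finite, and let $\bm z\in\mathcal Z_k$ satisfy $|z_e|\le b_e$ for all $e$. Then some fiber of $(G_k,\bm b)$ consists of exactly two points, whose difference is $\bm z$.
\end{proposition}

\begin{proof}
Let $H$ be the subgraph induced by the two triangles and the vertices $u_i,u'_i$. In each double layer put
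\[
\pi(u_i)=(-1)^i,\qquad \pi(u'_i)=-(-1)^i,
\]
and put $\pi=0$ on the other vertices of $H$. For an edge $e=uv$ of $H$ let $\pi_e=\pi(u)+\pi(v)$. Define $\bm x$ by
\[
\begin{array}{ll}
\max\{x_e,x_e+z_e\}=b_e&\text{if $e$ is an edge of $H$ with $\pi_e>0$},\\[2pt]
\min\{x_e,x_e+z_e\}=0&\text{for all other edges}.
\end{array}
\]
Then $\bm x$ and $\bm x+\bm z$ lie in one fiber. In this fiber the vertices outside $H$ have degree $0$, and the ends of $e_0$ have degree $1$.

Let $\bm y$ be any point of the fiber. Since $y_{e_0}\in\{0,1\}$, we can choose $\bar{\bm x}\in\{\bm x,\bm x+\bm z\}$ with $\bar x_{e_0}=y_{e_0}$. We show that the move $\bm w=\bm y-\bar{\bm x}$ is zero. It is supported on $H$ and vanishes on the first triangle. Summing the equations $\bm A\bm w=\bm 0$ over $V_0,V_1,\ldots$ in turn, we find that $\bm w$ has sum zero on every link. It then vanishes on the last triangle as well.

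We claim that $\pi_ew_e\le0$ for every edge $e$ of $H$ in a link. There are three cases.
\begin{itemize}
\item Between two single layers $H$ has one edge, and $w_e=0$.
\item Between a single and a double layer it has two edges $e,e'$, with $\pi_e=1$ and $\pi_{e'}=-1$. Since $z_e=z_{e'}$, either $\bar x_e=b_e$ or $\bar x_{e'}=0$. As $w_e=-w_{e'}$, both alternatives give $w_e\le0\le w_{e'}$.
\item Between two double layers, the edges $u_iu_{i+1}$ and $u'_iu'_{i+1}$ have $\pi_e=0$. The other two have $z_e=0$ and $\pi_e=\pm2$, with $\bar x_e=b_e$ if $\pi_e=2$ and $\bar x_e=0$ if $\pi_e=-2$.
\end{itemize}
This proves the claim. But $\sum_e\pi_ew_e=0$, because $\bm A\bm w=\bm 0$. So $w_e=0$ whenever $\pi_e\ne0$. The only edges left are $u_iu_{i+1}$ and $u'_iu'_{i+1}$ between double layers. They form a forest, and a move supported on a forest is zero.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:main}--\ref{thm:toric}]
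Take $k=\lfloor(n-6)/3\rfloor$, so that $3k\ge n-8$, and add isolated vertices to $G_k$ until it has $n$ vertices. A Markov basis contains, up to sign, the difference of the points of every two-point fiber. By Proposition \ref{prop:twopoint} and Lemma \ref{lem:count}, its size is at least
\[
(\varphi/\sqrt5)\,\alpha^{n-8}\ge\alpha^n/340
\]
if $2\le b_e<\infty$ for all $e$, and at least $\sigma^{n-8}/3\ge\sigma^n/600$ if $\bm b=\bm 1$.

Now let all counts be unbounded. For $\bm z\in\mathcal Z_k$ with positive part $\bm z^+$ and negative part $\bm z^-$, put $\bm d=\bm A\bm z^+$. This vector records the multiset $\{u_i,u'_i\}$ in each layer, so it takes $6^k$ different values. Every layer has total degree $2$, and the ends of the bases have degree $1$. A point of the fiber of $\bm d$ with $x_{e_0}=1$ therefore has link totals $2,0,2,\ldots$, and a point with $x_{e_0}=0$ has link totals $0,2,0,\ldots$. In each triangle, one kind uses only the base and the other kind uses only the remaining two edges.

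Points of different kinds thus have disjoint supports, and both kinds occur, namely $\bm z^+$ and $\bm z^-$. A Markov basis must contain a move joining the two kinds, and the positive part of that move has degree sequence $\bm d$. Hence the basis has at least $6^k\ge6^{n/3}/120$ elements.
\end{proof}

The same fibers give a lower bound on running time. Consider a chain that at each step draws a move from a fixed distribution, and then adds it, subtracts it or stays where it is. The distribution may depend on $G$, but not on the observed graph. The chain of \cite[Section 4]{OHT} is of this kind, however the random choices in its algorithm for generating moves are tuned to $G$.

\begin{corollary}\label{cor:time}
For every $n\ge9$ there is a graph with $n$ vertices on which each such chain has a fiber of simple graphs where it needs at least $\sigma^n/2400$ steps to come within total variation distance $1/4$ of the uniform distribution.
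\end{corollary}

\begin{proof}
Use the graph of the preceding proof. For some $\bm z\in\mathcal Z_k^1$, the probability of drawing $\pm\bm z$ is at most $600\,\sigma^{-n}$. On the fiber given by Proposition \ref{prop:twopoint}, the distance after $T$ steps is at least $1/2-600\,T\sigma^{-n}$.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

When the number of trials on every edge is finite and at least two, the Graver basis can always be cut down to $4\alpha^n$ moves, and in the worst case no choice of moves improves on this by more than a constant factor.

We have not determined the exponential growth rates of $M_1(n)$ and $M_\infty(n)$. The graphs $G_k$ suggest the values $\sigma$ and $6^{1/3}$. The constants of Section \ref{subsec:simple} were chosen to separate $M_1(n)$ from $M_2(n)$ with inequalities that can be checked by hand. Our upper bounds also do not cover models in which some, but not all, edges have one trial.

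Corollary \ref{cor:time} is a worst-case statement, and its fibers have only two points. It says nothing about typical data, or about proposals built from the current state, such as the dynamic moves of Gross, Petrovi\'c and Stasi \cite{GPS}. It does show that a sampler must let its proposed moves depend on the data if it is to be fast on every fiber of every underlying graph.

\begin{thebibliography}{99}

\bibitem{AT} S. Aoki and A. Takemura. Markov chain Monte Carlo exact tests for incomplete two-way contingency tables. \emph{J. Stat. Comput. Simul.} 75 (2005), 787--812.

\bibitem{CDS} S. Chatterjee, P. Diaconis and A. Sly. Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.} 21 (2011), 1400--1435.

\bibitem{DS} P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.} 26 (1998), 363--397.

\bibitem{EKMS} P. L. Erd\H{o}s, S. Z. Kiss, I. Mikl\'os and L. Soukup. Constructing, sampling and counting graphical realizations of restricted degree sequences. arXiv:1301.7523.

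\bibitem{FGK} F. V. Fomin, F. Grandoni and D. Kratsch. A measure \& conquer approach for the analysis of exact algorithms. \emph{J. ACM} 56 (2009), Article 25.

\bibitem{GPS} E. Gross, S. Petrovi\'c and D. Stasi. Goodness-of-fit for log-linear network models: dynamic Markov bases using hypergraphs. arXiv:1401.4896.

\bibitem{HT} H. Hara and A. Takemura. Connecting tables with zero-one entries by a subset of a Markov basis. arXiv:0908.4461.

\bibitem{MS} N. Morrison and A. Scott. Maximising the number of induced cycles in a graph. \emph{J. Combin. Theory Ser. B} 126 (2017), 24--61. arXiv:1603.02960.

\bibitem{OHT} M. Ogawa, H. Hara and A. Takemura. Graver basis for an undirected graph and its application to testing the beta model of random graphs. \emph{Ann. Inst. Statist. Math.} 65 (2013), 191--212. arXiv:1102.2583.

\bibitem{OH} H. Ohsugi and T. Hibi. Toric ideals generated by quadratic binomials. \emph{J. Algebra} 218 (1999), 509--527.

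\bibitem{RY} F. Rapallo and R. Yoshida. Markov bases and subbases for bounded contingency tables. arXiv:0905.4841.

\bibitem{RTT} E. Reyes, C. Tatakis and A. Thoma. Minimal generators of toric ideals of graphs. arXiv:1002.2045.

\bibitem{TT} C. Tatakis and A. Thoma. On the relative size of toric bases. arXiv:1909.05144.

\end{thebibliography}

\appendix
\section{Proofs of the inequalities in Section \ref{sec:upper}}

\subsection{Proof of Lemma \ref{lem:num2}}

Put $\gamma=\alpha/\beta=1.37351\ldots$, $\theta=\delta/\beta=0.86372\ldots$ and $Y=s\theta+t$. Part (a) says that both $Y$ and $(Y+\rho/2)/\delta$ are at most $\gamma^s\beta^t$. For $s+t\le3$ the values, rounded to four places, are as follows.
\[
\begin{array}{c|ccc}
(s,t)&Y&(Y+\rho/2)/\delta&\gamma^s\beta^t\\ \hline
(0,0)&0&0.4944&1\\
(1,0)&0.8637&1.1854&1.3735\\
(0,1)&1&1.2944&1.4472\\
(2,0)&1.7275&1.8764&1.8865\\
(1,1)&1.8637&1.9854&1.9878\\
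(0,2)&2&2.0944&2.0944\\
(3,0)&2.5912&2.5674&2.5912\\
(2,1)&2.7275&2.6764&2.7302\\
(1,2)&2.8637&2.7854&2.8767\\
(0,3)&3&2.8944&3.0311
\end{array}
\]
The two apparent equalities are exact, because
\[
\delta\beta^2=\varphi^2=2+\rho/2,\qquad \alpha^3=3\delta\beta^2 .
\]
If $s+t\ge3$, then $Y\ge3\theta$. Increasing $s$ by one then multiplies either left side by at most $4/3<\gamma$. Increasing $t$ by one multiplies it by at most $1+1/(3\theta)<1.39<\beta$. So (a) follows by induction.

For $j=0$, part (b) follows from (a) with $s=0$, since $\rho>1$. For $j=1$ it is clear when $t=0$, and it is an equality when $t=1$ or $t=2$:
\[
1+\rho=\sqrt5=\rho\beta\delta,\qquad 2+\rho=1+\sqrt5=\rho\beta^2\delta .
\]
From $t=2$ onwards, each increase of $t$ multiplies the left side by less than $4/3<\beta$.

For (c), the ratio of consecutive terms of $s(s-1)\theta\gamma^{-s}$ is $(s+1)/((s-1)\gamma)$. The maximum is therefore at $s=7$, where the value is $3.933\ldots$. \qed

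\subsection{Proof of Lemma \ref{lem:num1}}

The table shows $S(s,t)$, rounded up, and $\alpha_1^s\beta_1^t$, rounded down.
\[
\begin{array}{c|ccc}
&t=0&t=1&t=2\\ \hline
s=0&0.425<1&1.425<1.558&2.425<2.427\\
s=1&1.425<1.987&2.983<3.095&4.541<4.823\\
s=2&3.541<3.948&5.969<6.151&8.651<9.583\\
s=3&7.708<7.845&12.084<12.222&16.886<19.042\\
s=4&15.553<15.588&23.060<24.286&30.992<37.837
\end{array}
\]
For $t\ge2$, increasing $t$ by one multiplies $S$ by at most $3/2<\beta_1$. For $s\ge4$, increasing $s$ by one multiplies it by at most $\max\{5\beta_1/4,5/3\}<\alpha_1$. This proves (a).

Part (b) holds for $t\le2$, since $\rho_1\beta_1>1.32$ and $\rho_1\beta_1^2>2.06$. It follows for larger $t$ from $3/2<\beta_1$.

If $s+t\ge2$, part (c) follows from (a), since $1/\rho_1+F/\beta_1^2<1.41<K$. If $s+t=1$, its left side is $1.425/0.85+0.555<2.232$, and its right side is at least $K\beta_1>2.243$. If $s=t=0$, its left side is $1.055$.

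Finally, $\binom s2\alpha_1^{-s}$ is largest at $s=4$, and $6K/\alpha_1^4<0.5543<F$. This proves (d). \qed

\end{document}
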